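# The Complexity of Inference under Arbitrary Permutation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an arbitrary symmetry group helps probabilistic inference, up to a polynomial in the exponent of the running time. First, we assign to every permutation group on $n$ points a *width* $w$, computable from its generators. Exact inference with arbitrary evidence takes time $n^{O(w)}$ in every invariant model of bounded arity. Second, we prove that every group of width $w$ has invariant models of bounded arity that simulate arbitrary independent set problems of size $w^{\Omega(1)}$. Under a weak non-uniform exponential time hypothesis, this characterizes the classes of permutation groups that allow inference in quasi-polynomial time, and those that allow it in subexponential time. The boundary is the same for exact counting, approximate counting and sampling.

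## 1 Introduction

Lifted inference rests on the observation that a symmetric model can be easy even when its treewidth is large. Niepert [17] showed how to compute the symmetry group of a set of weighted clauses and how to use it in a Markov chain. He asked how symmetries more general than partial exchangeability can be exploited, and which classes of symmetries make sampling efficient.

Later work gave answers for special cases. Partial exchangeability with small blocks makes exact inference polynomial [18]. There are algorithms whose cost scales with the number of orbits of assignments [14], and rapid mixing theorems for particular symmetric models [3]. In the other direction, evidence on a binary relation can make a relational model #P-hard [22]. For conditional independence there is a general answer: treewidth is sufficient for tractability and, by the grid minor theorem, necessary [5, 6]. We know of no earlier counterpart for symmetry.

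This paper supplies one. We cluster the points of a permutation group by the sizes of its orbits on pairs, and measure the rank of the cuts in the resulting tree. Small rank gives an exact algorithm. The main theorem says that large rank always produces hard models, with only a polynomial loss. It holds for every finite permutation group, and its proof does not use the classification of finite simple groups.

It follows that symmetry guarantees tractability only through a hierarchy of parts that interact by way of a few counts. Under the complexity hypothesis, a sampler that is fast on all bounded-arity models with a given kind of symmetry exists only when exact inference already takes quasi-polynomial time. This applies to orbital Markov chains and to any other method.

## 2 Background and Related Work

We fix notation for groups and models, and then describe the earlier work on which we draw.

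### 2.1 Group Theory

Throughout, $\mathfrak G$ is a permutation group on a set $V=[n]$ of *sites*, with $n\ge2$, given by generators. Let $\mathfrak H$ be a subgroup. For a tuple $x$ of sites, $x^{\mathfrak H}$ is its orbit and $\mathfrak H_x$ its pointwise stabilizer. The setwise stabilizer of $B\subseteq V$ is $\mathfrak H_{\{B\}}$. Orbits on tuples of bounded length, pointwise stabilizers, and stabilizers of the classes of an invariant partition are computable in polynomial time [20].

The *density* of two tuples is

$$\delta_{\mathfrak H}(x;y)=\frac{|(x,y)^{\mathfrak H}|}{|x^{\mathfrak H}|\,|y^{\mathfrak H}|}=\frac{|y^{\mathfrak H_x}|}{|y^{\mathfrak H}|}.$$

It is symmetric in $x$ and $y$, and lies between $1/|y^{\mathfrak H}|$ and $1$. A small density means that fixing $x$ strongly restricts $y$. The second expression gives the chain rule

$$\delta_{\mathfrak H}(xx';y)=\delta_{\mathfrak H}(x;y)\,\delta_{\mathfrak H_x}(x';y).\tag{1}$$

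Finite sets carry the uniform probability measure. For $M:X\times Y\to\mathbb R$ we write $\|M\|_2^2=\mathbf E M^2$. The norm $\|M\|_{\rm op}$ is the maximum of $\mathbf E[f(x)M(x,y)g(y)]$ over $\mathbf Ef^2,\mathbf Eg^2\le1$. Thus $\|M\|_{\rm op}$ is the largest singular value, and $\|M\|_2^2$ is the sum of the squared singular values.

### 2.2 Symmetric Models

Each site carries $q$ Boolean variables, its *attributes*. The group permutes the sites and preserves the names of the attributes. A *$(k,q)$-model* for $\mathfrak G$ is a $\mathfrak G$-invariant set of weighted and hard clauses, each with at most $k$ literals. Weights are rational.

The *energy* $E(\xi)$ of an assignment $\xi$ is the total weight of the weighted clauses it satisfies. Up to additive constants, which we allow, the energies are exactly the invariant rational polynomials of degree at most $k$.

*Evidence* is an arbitrary partial assignment. Let $Z$ be the sum of $e^{E(\xi)}$ over the assignments that satisfy the hard clauses and agree with the evidence. *Inference* means computing $Z$, and *sampling* means drawing such an assignment with probability $e^{E(\xi)}/Z$. The input consists of the generators, the model and the evidence.

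### 2.3 Symmetry, Width and Logic

For first-order models, two logical variables give tractability [21], while three can give hardness [4]. Binary evidence is hard in general [22] and tractable at bounded Boolean rank [23]. These results concern actions of symmetric groups on tuples. Holtzen, Millstein and Van den Broeck [14] treat general groups. Their exact algorithm enumerates the orbits of assignments. Their sampler relies on the Burnside process, which can mix slowly [12].

Our algorithm adapts dynamic programming on decompositions of small clique-width or rank-width [8, 19]. The structure theorem is inspired by model theory. Baldwin and Shelah [2] characterized monadically stable theories through the triviality and transitivity of dependence, and Lachlan [16] described the countably categorical ones. Our tameness conditions are quantitative versions of those properties. Cherlin and Hrushovski [7] used the classification of finite simple groups to analyze finite groups with boundedly many orbits on tuples. We need polynomial bounds, and we allow the number of orbits to grow.

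The reductions use random shortest paths in symmetric graphs [1], dependent random choice [9], and Hopfield's way of writing couplings as sums of products [15].

## 3 The Width of a Permutation Group

For $0\le p\le1$, let $\Gamma_p$ be the graph joining distinct sites $u,v$ when $\delta_{\mathfrak G}(u;v)\le p$. A *cluster* is a connected component of some $\Gamma_p$. Under inclusion the clusters form a tree, with root $V$ and the singletons as leaves. For a cluster $B$ with $|B|\ge2$, let $p(B)$ be the least $p$ for which $B$ is a component of $\Gamma_p$.

List the children $B_1,\dots,B_s$ of each cluster in the order of their least elements. The *cuts* are the singletons and the sets $B_1\cup\dots\cup B_j$. Every cut that is not a singleton is the disjoint union of two smaller cuts.

Fix $k\ge2$ and $U\subseteq V$, and form the following matrix.

- The rows are the tuples $x$ over $U$ of length at most $k$, including the empty tuple.
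- The columns are the pairs $(y,R)$, where $y$ is a tuple over $V\setminus U$ and $R$ is an orbit of $\mathfrak G$ on tuples, both of length at most $k$.
- The entry is $1$ if the concatenation $xy$ lies in $R$, and $0$ otherwise.

Let $\operatorname{rk}_k(U)$ be its real rank. The *width* $w_k(\mathfrak G)$ is the maximum of $\operatorname{rk}_k(U)$ over all cuts. For fixed $k$ it is computable in polynomial time.

**Example 3.1.** Take a rooted tree of depth $d$ in which every vertex at depth $j-1$ has $m_j\ge2$ children. Let $\mathfrak G$ be its automorphism group, acting on the leaves. Two leaves that meet at depth $j-1$ have density $(m_j-1)/(m_1\cdots m_j)$. This decreases strictly with $j$, so the clusters are the subtrees. The row of a tuple in a cut depends only on the depths at which its entries meet each other. Hence $w_k(\mathfrak G)\le(k+1)(d+1)^{k^2}$.

**Theorem 3.2.** *Fix $k$ and $q$. Given a $(k,q)$-model for $\mathfrak G$ and arbitrary evidence, one can count the admissible assignments of each energy in time $n^{O(w_k(\mathfrak G))}$ times a polynomial in the input size. Inference, sampling and finding a most probable assignment are possible within the same bound.*

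The proof is in Appendix A. The case $d=1$ of Example 3.1 is partial exchangeability with blocks of size $q$. For $d=2$ and $m_1=m_2=m$, the algorithm is still polynomial, although a single attribute already gives $\binom{2m}{m}$ orbits of assignments. Since $d\le\log_2n$, it is quasi-polynomial for every such tree.

## 4 Groups of Large Width

The tree was built from orbits on pairs alone. We now show that when it fails, the group itself admits hard models.

Let $F$ be a graph on $[t]$. Consider a model without hard clauses, some evidence, and $t$ distinct unobserved variables indexed by $[t]$, which we call *designated*. For $I\subseteq[t]$, let $E^*(I)$ be the largest energy of an assignment that agrees with the evidence and whose true designated variables are exactly those in $I$. The model and evidence *simulate* $F$ if

$$\bigl|E^*(I)-|I|\bigr|\le\tfrac14\ \text{ when $I$ is independent in $F$},\qquad E^*(I)\le\tfrac14\ \text{ otherwise}.$$

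Put $K=k^2+k+12$. We say that $\mathfrak G$ *hosts size $t$* if every graph on $[t]$ of maximum degree at most three is simulated by a $(K,K)$-model for $\mathfrak G$. Such graphs are called *subcubic*.

The following is our main result.

**Theorem 4.1.** *For every $k\ge2$ there is a constant $C_k$ with the following property. If $\mathfrak G$ is any finite permutation group, $t\ge2$ and $w_k(\mathfrak G)>t^{C_k}$, then $\mathfrak G$ hosts size $t$. The model and evidence can be constructed from the generators and the graph in expected polynomial time.*

The proof shows that there are only four ways for the width to be large. A *local group* is a group $(\mathfrak G_{\{B\}})_z$, where $B$ is a cluster and $z$ is a tuple of at most $k^2$ sites, called its *parameters*. Let $C$ be a sufficiently large absolute constant.

**Definition 4.2.** For an integer $t\ge2$, the group $\mathfrak G$ is *$t$-tame* if the following hold.

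(a) For every tuple $z$ of length at most $k^2+k$, the group $\mathfrak G_z$ has at most $t$ orbits on $V$.

(b) Every cluster $B$ with $|B|\ge2$ satisfies $p(B)\,[\mathfrak G:\mathfrak G_{\{B\}}]\ge t^{-C}$.

(c) For every local group $\mathfrak H$ and all sites $a,b,c$,
$$\delta_{\mathfrak H}(ab;c)\ge\bigl(\min\{\delta_{\mathfrak H}(a;c),\delta_{\mathfrak H}(b;c)\}/t\bigr)^C.$$

(d) For every local group $\mathfrak H$, all its orbits $X,Y\subseteq V$, and every $\mathfrak H$-invariant $M:X\times Y\to[-1,1]$,
$$\|M\|_{\rm op}\ge(\|M\|_2/t)^C.$$

Condition (a) limits the number of sites that can be told apart. Condition (b) says that a sparse graph cannot hold a cluster together. Condition (c) says that two sites cannot strongly restrict a third unless one of them does so alone. Condition (d) excludes dense quasi-random relations.

**Theorem 4.3.** *If $\mathfrak G$ is $t$-tame, then $w_k(\mathfrak G)\le t^{C_k}$, where $C_k$ depends only on $k$.*

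**Theorem 4.4.** *If $\mathfrak G$ is not $t$-tame, then it hosts size $t$, and the simulations can be constructed in expected polynomial time.*

Together these give Theorem 4.1. They are proved in Appendices B and C. There is also an unconditional converse. Combined with Theorem 4.1, it shows that no other tree does much better than the cluster tree, once the arity is raised from $k$ to $K$.

**Proposition 4.5.** *If $\mathfrak G$ hosts size $t$, then every rooted binary tree with leaf set $V$ has a subtree whose leaf set $U$ satisfies $\operatorname{rk}_K(U)=\Omega(t/\log n)$. The constant depends only on $k$.*

### 4.1 The Complexity of Approximate Inference

Finding the independence number of a subcubic graph is NP-hard [10]. We use a weak non-uniform form of the exponential time hypothesis:

**(E)** For some $c>0$ and all large $t$, this problem on $t$ vertices requires circuits of size $2^{t^c}$.

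As in [5], non-uniformity lets us treat classes whose members may be hard to construct.

**Corollary 4.6.** *Assume (E), and let $\mathcal C$ be any class of finite permutation groups. The following are equivalent.*

1. *For every $k$, we have $w_k(\mathfrak G)\le(\log n)^{O(1)}$ on $\mathcal C$.*
2. *For all $k,q$, exact inference in $(k,q)$-models for $\mathcal C$ takes quasi-polynomial time.*
3. *For all $k,q$, a randomized quasi-polynomial algorithm approximates $Z$ within a factor $2^n$.*
4. *For all $k,q$, a quasi-polynomial algorithm samples within total variation distance $1/2$.*

*The same equivalence holds with width $n^{o(1)}$ and running time $2^{s^{o(1)}}$, where $s$ is the input size.*

**Corollary 4.7.** *Suppose that, for some $k$, a member of $\mathcal C$ that is not $t$-tame can be constructed in time polynomial in $t$. This holds in particular if members with $w_k\ge m$ can be constructed in time polynomial in $m$. Then the tasks in items 3 and 4 are NP-hard under randomized reductions for $(K,K)$-models.*

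Appendix D proves these statements and Proposition 4.5.

## 5 Examples

Niepert [17] experimented with complete graphs, cliques attached to a central vertex, and square grids.

- The complete graph is Example 3.1 with $d=1$.
- For three or more attached cliques, the tree first splits off the center. It then separates the cliques, and then splits the attachment vertex from each. A row of a cut matrix depends only on the orbit of its tuple, so the width is bounded.
- The grid has a group of order eight, so (a) fails for $t<n/8$.

More generally, a group of order at most $n^j$ has at least $n$ orbits on $(j+1)$-tuples. For fixed $j$ and $k\ge j$, it therefore hosts size $n^{\Omega(1)}$. This covers translation symmetry.

Next, let $\mathrm{Sym}(m)\times\mathrm{Sym}(m)$ permute the rows and columns of an $m\times m$ array. Here $p(V)=(m-1)/m^2$, so (b) fails for some $t=n^{\Omega(1)}$. This remains true if each cell is replaced by $m$ exchangeable sites, although the group then has order $n^{\Omega(n)}$. In contrast, the group of the binary tree has order only $2^{n-1}$ and has polylogarithmic width. A larger group need not be an easier one.

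Finally, let $\mathfrak G$ be the affine group of $\mathbb F_2^d$. It has the same orbits on triples as the symmetric group. But let $\mathfrak H$ be the stabilizer of $0$, let $a,b$ be linearly independent, and put $c=a+b$. Then
$$\delta_{\mathfrak H}(a;c)=\delta_{\mathfrak H}(b;c)=\frac{n-2}{n-1},\qquad\delta_{\mathfrak H}(ab;c)=\frac1{n-1}.$$
So (c) fails for some $t=n^{\Omega(1)}$.

## 6 Discussion

Width plays the role for symmetry that treewidth plays for conditional independence, and Theorem 4.1 corresponds to the polynomial grid minor theorem. Because of the polynomial loss, we locate the boundaries of quasi-polynomial and subexponential time, but not the exact boundary of polynomial time. The hard models use a larger constant arity and several attributes per site. Whether one attribute suffices is left open.

The classification concerns the worst model with a given group. Particular models, or models with weak interactions, can be much easier, and Markov chains with symmetry moves can help there [3, 11].

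Evidence cannot be dropped from the hardness results. Without evidence, the final table of Appendix A does not depend on the weights. It has $n^{O(r)}$ entries, where $r$ is the number of orbits on $k$-tuples. For arrays $r$ is bounded, so this table is polynomial advice. NP-hardness without evidence would then imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

## A Proof of Theorem 3.2

Let $\xi$ assign values to the variables at the sites of a set $U$. For a word $\alpha\in[q]^i$ with $i\le k$, and a column $(y,R)$ of the matrix of $U$, put

$$N_U(\alpha,y,R)=\sum_{x\in U^i:\ xy\in R}\ \prod_{l=1}^i\xi(x_l,\alpha_l).$$

The list of these numbers is the *statistic* of $\xi$. Each is an integer between $0$ and $n^k$. For fixed $\alpha$ it is a linear function of the column, so it is determined by its values on a basis of columns. Hence the statistic takes at most $n^{O(\operatorname{rk}_k(U))}$ values.

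Let $U$ be the disjoint union of $U_1$ and $U_2$, and fix the assignment on $U_2$. Split the sum defining $N_U$ according to which positions of $x$ lie in $U_2$ and which sites occupy them. Reordering positions maps orbits to orbits. So each part is either zero or an entry of the statistic on $U_1$. The same holds with $U_1$ and $U_2$ exchanged. Thus the statistics on $U_1$ and $U_2$ determine the statistic on $U$.

For each cut we build a table of the statistics attained by assignments that agree with the evidence. Each entry stores one such assignment and their number. Singletons are handled by enumeration. For $U=U_1\cup U_2$, we take every pair of entries, compute the statistic of the combined representatives, and add the product of the two counts to that entry.

An invariant polynomial of degree at most $k$ is a linear combination of the numbers $N_V(\alpha,\emptyset,R)$. So the statistic on $V$ determines both the energy and the number of violated hard clauses. The last table therefore gives the required counts and a most probable assignment.

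To sample, choose an entry that violates no hard clause, with probability proportional to its count times $e^E$. Then descend the tree, choosing each compatible pair of entries with probability proportional to the product of its counts. ∎

## B Proof of Theorem 4.3

Let $\mathfrak G$ be $t$-tame. Constants in $O(1)$ depend only on $k$, and constant factors are absorbed into powers of $t\ge2$.

A local group $(\mathfrak G_{\{B\}})_z$ contains $\mathfrak G_{bz}$ for any $b\in B$. Applying (a) one coordinate at a time shows that it has at most $t^j$ orbits on $V^j$ for every $j\le k$.

Let $U$ be a union of children of a cluster $B$. Every cut has this form. Put $W=V\setminus U$ and $\mathfrak H=\mathfrak G_{\{B\}}$.

**Lemma B.1.** *If $x\in U^i$, $y\in W^j$ and $i+j\le k$, then $\delta_{\mathfrak H}(x;y)\ge t^{-O(1)}$.*

*Proof.* First take sites $u\in U$ and $v\in W$. Put $p'=\delta_{\mathfrak G}(u;v)$, and let $B'$ be the component of $\Gamma_{p'}$ containing $u$ and $v$. If $p'<p(B)$, then $B'$ lies within one child of $B$, which is impossible. So $B\subseteq B'$.

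Put $\mathfrak H'=\mathfrak G_{\{B'\}}$. Clusters are classes of invariant partitions, so $\mathfrak G_u\le\mathfrak H\le\mathfrak H'$ and $\mathfrak G_v\le\mathfrak H'$. Since $p'\ge p(B')$, condition (b) gives

$$\delta_{\mathfrak H}(u;v)=\frac{|v^{\mathfrak G_u}|}{|v^{\mathfrak H}|}\ge\frac{|v^{\mathfrak G_u}|}{|v^{\mathfrak H'}|}=p'\,[\mathfrak G:\mathfrak H']\ge t^{-C}.$$

Now suppose that a local group $\mathfrak K$ has $\delta_{\mathfrak K}(u;v)\ge\varepsilon$ for all $u\in U$ and $v\in W$. For $a\in U$, equation (1) and condition (c) give

$$\delta_{\mathfrak K_a}(u;v)\ge\delta_{\mathfrak K}(au;v)\ge(\varepsilon/t)^C.$$

By symmetry the same bound holds for $a\in W$. By induction, $\delta_{\mathfrak H_z}(u;v)\ge t^{-O(1)}$ for every tuple $z$ of length at most $k$. Finally, (1) expresses $\delta_{\mathfrak H}(x;y)$ as a product of $ij$ such densities. ∎

The next lemma extends condition (d) from sites to tuples.

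**Lemma B.2.** *Let $i,j\ge1$ and $i+j\le k$. Let $\mathfrak K$ be a local group with at most $k(k-i-j)$ parameters. Let $X\subseteq V^i$, $Y\subseteq V^j$ and $M:X\times Y\to[-1,1]$ be $\mathfrak K$-invariant. If $\|M\|_2\ge\varepsilon$, then $\|M\|_{\rm op}\ge(\varepsilon/t)^{O(1)}$.*

*Proof.* We first reduce to the case that $X$ and $Y$ are orbits. The set $X\times Y$ is a union of at most $t^k$ products $X'\times Y'$ of orbits. One of these contributes at least $\varepsilon^2/t^k$ to $\mathbf EM^2$. Its measure $\mu$, and the squared norm of the restriction $M'$, are then both at least $\varepsilon^2/t^k$. Since $\|M\|_{\rm op}\ge\sqrt\mu\,\|M'\|_{\rm op}$, it suffices to treat $M'$.

We use induction on $i+j$. The case $i=j=1$ is (d). Otherwise, after transposing if necessary, we have $i\ge2$.

Write $x=(u,x')$, where $u$ is a site. Let $M_u$ be the restriction of $M$ to the rows beginning with $u$. It is $\mathfrak K_u$-invariant, and transitivity on $X$ gives $\|M_u\|_2=\|M\|_2$. By the case $(i-1,j)$,
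$$\|M_u\|_{\rm op}\ge\varepsilon_1=(\varepsilon/t)^{O(1)}.$$
Hence the kernel
$$A_u(y,y')=\mathbf E_{x'}\,M_u(x',y)M_u(x',y')$$
satisfies $\|A_u\|_2\ge\varepsilon_1^2$.

By averaging, there is $y_0\in Y$ for which $L(u,y)=A_u(y,y_0)$ has $\|L\|_2\ge\varepsilon_1^2$. The function $L$ is bounded by $1$ and is $\mathfrak K_{y_0}$-invariant. By the case $(1,j)$, we have $\|L\|_{\rm op}\ge(\varepsilon/t)^{O(1)}$. Both uses of the induction hypothesis lower $i+j$ and add at most $k$ parameters, so they are permitted.

For all $f,g$ of norm at most one,

$$\mathbf E\bigl[f(u)L(u,y)g(y)\bigr]=\mathbf E\bigl[\bigl(f(u)M(x,y_0)\bigr)M(x,y)g(y)\bigr]\le\|M\|_{\rm op},$$

because $|M(x,y_0)|\le1$. Thus $\|M\|_{\rm op}\ge\|L\|_{\rm op}$. ∎

We now turn these estimates into a bound on the exact rank. Fix $\mathfrak H$-orbits $X\subseteq V^i$ and $Y\subseteq V^j$, with $i,j\ge1$ and $i+j\le k$. Let $\mathcal D$ be the union of the $\mathfrak H$-orbits in $X\times Y$ that meet $U^i\times W^j$. By Lemma B.1, each of them has measure at least $t^{-O(1)}$.

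An invariant function $M$ supported on $\mathcal D$ with $\max|M|=1$ therefore has $\|M\|_2\ge t^{-O(1)}$. By Lemma B.2 it has $\|M\|_{\rm op}\ge\eta$, for some $\eta=t^{-O(1)}$ independent of $M$.

Let $\mathcal L$ be the span of the $\mathfrak H$-invariant functions on $X\times Y$ of rank at most $\eta^{-2}$. Its dimension is at most $t^k$, so each of its members has rank at most $t^k\eta^{-2}$.

We claim that every invariant function agrees on $\mathcal D$ with a member of $\mathcal L$. Otherwise some nonzero invariant $M$ supported on $\mathcal D$ is orthogonal to $\mathcal L$. Scale it so that $\max|M|=1$. Let $M_1$ be the sum of the terms in its singular value decomposition that belong to the largest singular value. This function is determined by $M$, so it is invariant. Its rank is at most $\|M\|_2^2/\|M\|_{\rm op}^2\le\eta^{-2}$. Thus $M_1\in\mathcal L$, while $\mathbf E[MM_1]>0$. This contradiction proves the claim.

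Apply the claim to the indicator of a $\mathfrak G$-orbit $R$. The block of the matrix of $U$ with rows in $X$ and columns in $Y\times\{R\}$ has rank at most $t^k\eta^{-2}$. Blocks with $i=0$ or $j=0$ have rank at most one, and blocks with $i+j>k$ vanish. There are $t^{O(1)}$ blocks, so $\operatorname{rk}_k(U)\le t^{O(1)}$. ∎

## C Proof of Theorem 4.4

Fix a subcubic graph $F$ on $[t]$. Conditions (a)–(c) can be checked in polynomial time. We treat the first of (a)–(d) that fails. Every random construction below succeeds with at least inverse polynomial probability and can be checked in polynomial time, so we repeat it until it succeeds.

It suffices to construct an energy $E$ that is invariant under $\mathfrak G_z$ for a short tuple $z$. Indeed, add attributes $P_1,\dots,P_{|z|}$, and observe $P_l$ to be true at $z_l$ and false elsewhere. For $z'=z^{\mathfrak g}$, the translate $E^{\mathfrak g}$ depends only on $z'$. The polynomial

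$$\sum_{z'=z^{\mathfrak g}\in z^{\mathfrak G}}E^{\mathfrak g}\prod_lP_l(z'_l)$$

is $\mathfrak G$-invariant and equals $E$ under the evidence. This adds $|z|$ to the degree and to the number of attributes. For an energy invariant under a local group, it adds at most $k^2+1$. All constructions below stay within the bound $K$ after this step.

### C.1 Failure of (a)

Choose distinct orbits $O_1,\dots,O_t$ of $\mathfrak G_z$ and sites $s_i\in O_i$. Use one attribute $X$, observed to be false away from these sites. Put $x_i=\sum_{v\in O_i}X(v)$. The energy
$$\sum_ix_i-t\sum_{ij\in F}x_ix_j$$
is $\mathfrak G_z$-invariant and simulates $F$.

### C.2 Failure of (b)

Let $\mathfrak H=\mathfrak G_{\{B\}}$, $p=p(B)$ and $\theta=p\,[\mathfrak G:\mathfrak H]<t^{-C}$. Write $u\simeq v$, and say that $u$ and $v$ *touch*, if they are equal or adjacent in $\Gamma_p$.

For $u,v\in B$ we have $\delta_{\mathfrak H}(u;v)=[\mathfrak G:\mathfrak H]\,\delta_{\mathfrak G}(u;v)$. So adjacent pairs have $\mathfrak H$-density at most $\theta$. Every $u\in B$ has a neighbor, so also $\delta_{\mathfrak H}(u;u)=1/|u^{\mathfrak H}|\le\theta$.

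By (a), $\mathfrak H$ has at most $t^2$ orbits on pairs. Hence two independent random sites of $B$ with $\mathfrak H$-invariant laws touch with probability at most $t^2\theta$. Graph distance is constant on orbits, so the diameter of $B$ in $\Gamma_p$ is less than $t^2$.

Fix an $\mathfrak H$-orbit in $B$. Choose from it independent uniform sites $s_i$ and $s_e$, one for each vertex and each edge of $F$. Whenever $i\in e$, independently choose a uniform shortest path from $s_i$ to $s_e$, and repeat its last site until it has $t^2$ entries. Each entry has an $\mathfrak H$-invariant law. Let $S_i$ consist of $s_i$ and the paths chosen for $i$.

Each $S_i$ is connected, and $S_i$ meets $S_j$ when $ij$ is an edge. If distinct $i,j$ are not adjacent, then $S_i$ and $S_j$ are independent. The probability that some such pair of sets touches is at most $t^2(3t^2)^2t^2\theta<1/2$. Assume that none does.

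Properly color $F$ with four colors. For each color $c$ introduce three attributes.

- $A_c$ is observed. It is true exactly on the sets $S_i$ of color $c$.
- $T_c$ is observed. It is true exactly on the sites $s_i$ of color $c$.
- $X_c$ is unobserved where $A_c$ is true, and observed to be false elsewhere.

The designated variable of a vertex $i$ of color $c$ is $X_c(s_i)$. With the outer penalty sum taken over ordered pairs, the energy is

$$\sum_{c,v}T_c(v)X_c(v)-t\sum_{u\simeq v}\Bigl(\sum_cX_c(u)A_c(v)\bigl(1-X_c(v)\bigr)+\sum_{c\ne c'}X_c(u)X_{c'}(v)\Bigr).$$

It is $\mathfrak G$-invariant, and its first sum is $|I|$. The penalty vanishes exactly when the relevant attribute is constant on each $S_i$ and $I$ is independent. Otherwise the energy is at most zero. So the model simulates $F$.

### C.3 Programming couplings by evidence

The last two cases share a construction.

**Lemma C.1.** *Let $\mathfrak H$ be a local group, $0<\gamma\le1$ and $N=\lceil6t^3/\gamma^2\rceil$. Suppose we are given distinct sites $a_1,\dots,a_N$, distinct sites $c_1,\dots,c_N$, a set $P\subseteq[N]^2$ with $|P|\ge\gamma N^2$, and an $\mathfrak H$-invariant function $f:V^3\to\mathbb Q$. Suppose that for every $\sigma\in\{0,\pm1\}^{N\times N}$ supported on $P$ we can find $s:V\to\{0,\pm1\}$ with*

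$$\Bigl|\sum_{b\in V}s(b)f(a_i,b,c_j)-\sigma_{ij}\Bigr|\le\frac1{6t^3}\quad\text{for all }i,j.\tag{2}$$

*Then a simulation of $F$ can be constructed in additional expected time polynomial in $N$ and the input size.*

*Proof.* We first embed the incidence graph of $F$ in $P$. Let $A_j=\{i:(i,j)\in P\}$. Call $(i,i')$ *bad* if $i=i'$, or if fewer than $2t$ of the sets $A_j$ contain both.

By convexity, $\sum_j|A_j|^2\ge\gamma^2N^3$. Bad pairs contribute at most $3tN^2$ to this sum. So in some nonempty $A_j$ the fraction of bad pairs is at most $1/(2t^2)$. With probability at least $1/2$, independent uniform elements $\iota(1),\dots,\iota(t)$ of this set contain no bad pair. As $F$ has at most $3t/2$ edges, we can greedily choose distinct indices $\kappa(e)$ with $(\iota(v),\kappa(e))\in P$ whenever $v\in e$.

Use attributes $X$ and $Y$, observed to be false except for the variables $x_v=X(a_{\iota(v)})$ and $y_e=Y(c_{\kappa(e)})$. The $x_v$ are designated. Consider

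$$E_0=\sum_vx_v-t\sum_{e=uv,\ u<v}\bigl(x_uy_e+x_v(1-y_e)\bigr).$$

Its maximum over $y$ is $|I|$ minus $t$ times the number of edges within $I$.

The linear coefficient of $x_v$ is $1-td_v$ with $d_v\in\{0,1,2,3\}$. Recording $d_v$ in three observed attributes makes the linear part the restriction of an invariant polynomial.

The bilinear part is $t\sum_{v,e}\sigma_{\iota(v)\kappa(e)}x_vy_e$ for a matrix $\sigma$ supported on $P$. Find $s$ as in (2), and record it in two observed attributes as $s=S^+-S^-$. Replace the bilinear part by the $\mathfrak H$-invariant polynomial

$$t\sum_{a,b,c}f(a,b,c)\,X(a)\bigl(S^+(b)-S^-(b)\bigr)Y(c).$$

Under the evidence, this changes the energy by at most $t\cdot t\cdot(3t/2)/(6t^3)=1/4$. ∎

We will also use the following fact: a random variable in $[0,1]$ with mean at least $2\gamma$ is at least $\gamma$ with probability at least $\gamma$.

### C.4 Failure of (c)

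All densities here refer to the local group $\mathfrak H$. Let $\varepsilon=\min\{\delta(a;c),\delta(b;c)\}\ge1/n$ and $\eta=\delta(ab;c)<(\varepsilon/t)^C$. From the definition of density,

$$\delta(a;bc)=\eta\,\frac{\delta(a;b)}{\delta(b;c)}\le\frac\eta\varepsilon.$$

Put $\gamma=\varepsilon/2$, take $N$ as in Lemma C.1, and let $R=(a,b,c)^{\mathfrak H}$. Choose $a_1,\dots,a_N\in a^{\mathfrak H}$ and $c_1,\dots,c_N\in c^{\mathfrak H}$ independently and uniformly. Let $P$ consist of the pairs $(i,j)$ with $(a_i,c_j)\in(a,c)^{\mathfrak H}$. With probability at least $\gamma$ we have $|P|\ge\gamma N^2$.

For $(i,j)\in P$, let $b_{ij}$ be the least site with $(a_i,b_{ij},c_j)\in R$. Call a triple $(a_{i'},b_{ij},c_{j'})\in R$ *spurious* if $(i',j')\ne(i,j)$.

- If $j'\ne j$, then $c_{j'}$ is independent of $a_i$, $a_{i'}$ and $c_j$. So this spurious triple occurs with probability at most $\eta$.
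- If $j'=j$ and $i'\ne i$, then $a_{i'}$ is independent of $a_i$ and $c_j$. So the probability is at most $\delta(a;bc)\le\eta/\varepsilon$.

Two given $a_i$ coincide with probability $1/|a^{\mathfrak H}|\le\eta/\varepsilon$, and two given $c_j$ with probability at most $\eta$. The probability of any spurious triple or coincidence is thus at most $3N^4\eta/\varepsilon$. This is below $\gamma/2$ when $C$ is large.

With probability at least $\gamma/2$, therefore, $P$ is large and none of these events occurs. The sites $b_{ij}$ are then distinct. Take $f$ to be the indicator of $R$. Given $\sigma$, put $s(b_{ij})=\sigma_{ij}$ and $s=0$ elsewhere. Then (2) holds with no error, and Lemma C.1 applies.

### C.5 Failure of (d)

Suppose first that we are given a rational $\mathfrak H$-invariant $M:X\times Y\to[-1,1]$ with

$$\varepsilon=\|M\|_2>0,\qquad\eta=\|M\|_{\rm op}\le(\varepsilon/t)^{C/6}.\tag{3}$$

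The rank of $M$ is at least $\varepsilon^2/\eta^2$, so $|X|,|Y|\ge\varepsilon^2/\eta^2$. In particular $\varepsilon\ge1/n$.

Put $\gamma=\varepsilon^4/4$ and take $N$ as in Lemma C.1. Choose $a_1,\dots,a_N,c_1,\dots,c_N$ independently and uniformly from $X$. Define
$$\phi_{ij}(y)=M(a_i,y)M(c_j,y),\qquad P=\{(i,j):\|\phi_{ij}\|_2^2\ge2\gamma\}.$$
We have $\mathbf E\|\phi_{ij}\|_2^2=\mathbf E_y(\mathbf E_xM^2)^2\ge4\gamma$. So each pair lies in $P$ with probability at least $2\gamma$, and $|P|\ge\gamma N^2$ with probability at least $\gamma$.

The functions $\phi_{ij}$ are nearly orthogonal. If $i\ne i'$, expand the square below and average over $a_i$ and $a_{i'}$ first. This gives

$$\mathbf E\langle\phi_{ij},\phi_{i'j'}\rangle^2\le\mathbf E_{y,y'}\bigl(\mathbf E_xM(x,y)M(x,y')\bigr)^2\le\eta^2.$$

The middle term is the sum of the fourth powers of the singular values. The same bound holds if $j\ne j'$.

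By Markov's inequality, all these inner products have absolute value at most $\sqrt\eta$, except with probability $N^4\eta$. Two of the $a_i$, or two of the $c_j$, coincide with probability at most $N^2\eta^2/\varepsilon^2$. For large $C$ these two probabilities sum to less than $\gamma/2$. Fix a choice for which $P$ is large and neither event occurs.

Let $\lambda=2\gamma/N^2$. Define
$$f(a,y,c)=\frac{M(a,y)M(c,y)}{\lambda|Y|}$$
on $X\times Y\times X$, and $f=0$ elsewhere. Given $\sigma$, put

$$\bar s(y)=\lambda\sum_{(i,j)\in P}\sigma_{ij}\,\frac{\phi_{ij}(y)}{\|\phi_{ij}\|_2^2}\in[-1,1].$$

For $y\in Y$ choose independent signs $s(y)$ with means $\bar s(y)$, and put $s=0$ outside $Y$.

The sum in (2) has mean $\langle\bar s,\phi_{ij}\rangle/\lambda$, which is within $\sqrt\eta/\lambda$ of $\sigma_{ij}$. Its variance is at most $1/(\lambda^2|Y|)\le\eta^2/(\lambda\varepsilon)^2$. Both $N$ and $1/\lambda$ are bounded by absolute powers of $t/\varepsilon$. For large $C$, Chebyshev's inequality and a union bound therefore give (2) with probability at least $1/2$. Lemma C.1 applies.

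It remains to find a function satisfying (3). We range over the polynomially many local groups $\mathfrak H$, pairs of orbits $X,Y$, orbits $R\subseteq X\times Y$, and numbers $\rho=2^{-j}\in[1/n,1]$. For each choice, maximize $\mathbf E[M1_R]$ over the invariant functions with $|M|\le1$ and $\|M\|_{\rm op}\le(\rho/t)^C$. This is a semidefinite program whose feasible set lies between the cubes of radii $(\rho/t)^C$ and $1$. A rational feasible point with at least half the optimal value can be found in polynomial time [13].

Let $M^*$ violate (d). As above, $\|M^*\|_2\ge1/n$. Take $\rho$ with $\rho/2\le\|M^*\|_2\le\rho$. Then $\pm M^*$ are feasible, and $\mathbf E|M^*|\ge\rho^2/4$. By (a) there are at most $t^2$ orbits $R$. So one of the programs returns $M$ with
$$\|M\|_2\ge\mathbf E[M1_R]\ge\frac{\rho^2}{8t^2}.$$
Since $t\ge2$, this gives $\|M\|_2/t\ge(\rho/t)^6$, and $M$ satisfies (3). ∎

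## D Proofs of Proposition 4.5 and the Corollaries

**Proposition 4.5.** We may assume that $t$ is large. Simulate a cubic expander $F$, adding an isolated vertex if $t$ is odd. Each site carries at most $K$ designated variables. So the leaf set $U$ of some subtree carries between $t/3$ and $2t/3$ of them. By expansion and bounded degree, $F$ has an induced matching $a_1b_1,\dots,a_mb_m$ with $m=\Omega(t)$, where the variables $a_l$ lie in $U$ and the variables $b_l$ lie outside.

For $T\subseteq[m]$, the set $\{a_l:l\in T\}\cup\{b_l:l\notin T\}$ is independent. Let $\xi_T$ be an assignment for it with energy at least $m-1/4$.

Suppose that $\xi_T$ and $\xi_{T'}$ have the same statistic on $U$ at arity $K$, and that $T\not\subseteq T'$. Combine $\xi_T$ on $U$ with $\xi_{T'}$ outside $U$. By Appendix A, the result has the same energy as $\xi_{T'}$. But it selects both ends of an edge, so its energy is at most $1/4$, a contradiction. Thus the $2^m$ statistics are distinct, and $2^m\le n^{O(\operatorname{rk}_K(U))}$. ∎

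**Corollaries 4.6 and 4.7.** Take a simulation of a graph with independence number $\alpha$. Its maximum energy $E_{\max}$ is within $1/4$ of $\alpha$. Multiply all weights by $\beta=20Kn$. There are at most $2^{Kn}$ assignments, so
$$\beta E_{\max}\le\ln Z\le\beta E_{\max}+Kn.$$
An approximation of $Z$ within a factor $2^n$ therefore determines $\alpha$ by rounding.

The assignments with unscaled energy at most $E_{\max}-1/4$ have total probability at most $2^{Kn}e^{-\beta/4}<0.1$. Every other assignment has unscaled energy above $\alpha-1/2$, so it selects a maximum independent set. A sampler with total variation error $1/2$ thus finds such a set with probability at least $0.4$. Together with Theorems 4.3 and 4.4, this proves Corollary 4.7.

In Corollary 4.6, item 1 implies items 2–4 by Theorem 3.2, and item 2 implies item 3. Suppose item 1 fails for some $k$. By Theorem 4.1, a sequence of groups in $\mathcal C$ hosts sizes $t=(\log n)^{\omega(1)}$. Supply a generating set of polynomial size for each group as advice. Item 3 or item 4 then gives randomized circuits of size $2^{(\log n)^{O(1)}}=2^{t^{o(1)}}$ for the independence number. Amplifying and fixing the random bits gives deterministic circuits with the same bound, contradicting (E).

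The subexponential case is identical, with $t=n^{\Omega(1)}$ along a subsequence. ∎
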